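# The Range of Shrinkage for Minimax James–Stein Confidence Sets

Claude

*Autonomous unpublished manuscript*

Let $X$ be $p$-variate normal with identity covariance, $p\ge3$, and let the usual $1-\alpha$ confidence sphere, of radius $c$, be recentered at $(1-a/|X|^2)^+X$. We show that the constants $a$ for which the new sphere dominates the usual one form an interval $(0,a^*]$, and that $a^*\ge(p-2)\min\{2,\,4p/(c^2+p-1)\}$. We have $a^*=2(p-2)$ if $c^2\le p^2/(p-1)$, and $a^*<2(p-2)$ if $c^2>p+2$. For fixed $\alpha<1/2$ and $p\to\infty$, we determine $a^*$ up to an exponentially small error. It is asymptotic to $2p$, whereas the published dominance ranges do not extend past $p-2$.

*Key words and phrases.* Confidence sets, coverage probability, minimaxity, positive-part James–Stein estimator.

**1. Introduction.** Under squared error loss, the James–Stein estimator of a normal mean is minimax for shrinkage constants up to $2(p-2)$, and for no larger ones. For the confidence sphere centered at its positive-part version, the corresponding range has not been known. The aim of this paper is to locate it.

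Let $X\sim N_p(\theta,I)$ with $p\ge3$, and let $P(\chi^2_p\le c^2)=1-\alpha$, where $0<\alpha<1$. We compare the usual set $C^0=\{\theta:|\theta-X|\le c\}$ with

$$C_a=\{\theta:|\theta-\delta_a(X)|\le c\},\qquad \delta_a(X)=(1-a/|X|^2)^+X,\quad a>0. \tag{1.1}$$

We say that $C_a$ *dominates* $C^0$ if its coverage probability is at least $1-\alpha$ for every $\theta$. (At $\theta=0$ the inequality is always strict.) The two sets have equal volume, so a dominating $C_a$ is minimax.

Stein (1962) argued heuristically that recentering should improve on $C^0$, and Brown (1966) and Joshi (1967) proved that $C^0$ is inadmissible. The first explicit improvement is due to Hwang and Casella (1982). They showed that $C_a$ dominates if $p\ge4$ and $a\le a_0$, where

$$(p-3)\operatorname{arsinh}(c/\sqrt{a_0})=c\sqrt{a_0}. \tag{1.2}$$

This constant is less than $p-3$, and at a fixed level it is about $0.87p$ for large $p$. Hwang and Casella (1984) included $p=3$ by showing that the coverage probability increases with $a$ on a suitable interval. Such an argument cannot go past $a=p-2$ (see the remark after Corollary 2.1). Hwang and Chen (1986) obtained dominance for several spherically symmetric distributions.

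Asymptotic expansions of the coverage probability are given by Hwang and Casella (1984) and by Ahmed, Saleh, Volodin and Volodin (2007). The behavior at large $|\theta|$ makes $a\le2(p-2)$ necessary, and Hwang and Casella (1982) reported computations in which $a=2(p-2)$ fails. The range must also depend on the level, since by Brown and Hwang (1989) no fixed $a$ works for every $c$. Much of the later work concerns sets of smaller volume; see Casella and Hwang (1983), Shinozaki (1989), Tseng and Brown (1997), Samworth (2005), and the survey by Casella and Hwang (2012). We know of no published proof that (1.1) dominates for any $a>p-2$.

We prove that the dominating constants form an interval $(0,a^*]$, and that for all $p\ge3$ and $c>0$,

$$(p-2)\min\Big\{2,\ \frac{4p}{c^2+p-1}\Big\}\ \le\ a^*\ \le\ \min\{2(p-2),\,q\}. \tag{1.3}$$

Here $q$ is the lower $\alpha$ quantile of $\chi^2_p(c^2)$, the distribution of $|X|^2$ when $|\theta|=c$. The whole point estimation range $0<a\le 2(p-2)$ dominates when $c^2\le p^2/(p-1)$, and it does not when $c^2>p+2$. For fixed $\alpha<1/2$ and $p\to\infty$, the upper bound is essentially exact:

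$$a^*=q+O(e^{-p/32})=2p-(\sqrt6-\sqrt2)\,z\sqrt p+o(\sqrt p),\qquad z=\Phi^{-1}(1-\alpha). \tag{1.4}$$

We follow Hwang and Casella (1982, 1984) in differentiating the coverage probability with respect to $|\theta|$ and $a$, and in comparing it with its limit at infinity. The first new step is to use the coordinates $|X|^2$ and $|X-\theta|^2$, in which the boundary of the coverage event is a hyperbola. Each derivative then becomes the average of an elementary function over a sphere, and we bound this average rather than its integrand. The second new step is to dispense with monotonicity in $|\theta|$. We allow the coverage probability to rise on an initial interval, and show that the rise is smaller than the subsequent fall to $1-\alpha$.

Section 2 derives the formulas and a bound for the derivative in $|\theta|$. Section 3 proves the results on $a^*$, and Section 4 discusses extensions and the cases left open. Three technical lemmas are proved in the Appendix.

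**2. The coverage probability and its derivatives.** The coverage probability of $C_a$ depends on $\theta$ only through $\lambda=|\theta|$, and we denote it by $P(\lambda,a)$. If $\lambda\le c$, the ball of radius $c$ about $\theta$ contains the origin, so it contains $\delta_a(X)$ whenever it contains $X$. Thus $P(\lambda,a)\ge1-\alpha$ for $\lambda\le c$ (Hwang and Casella, 1982, Theorem 2.1). From now on we take $\theta=(\lambda,0,\dots,0)$ with $\lambda>c$, and write

$$\nu=p-2,\qquad m=\lambda^2-c^2>0,\qquad Z=X-\theta,\qquad S=|Z|^2 .$$

As $\lambda\to\infty$ or $a\to0$, the difference $\delta_a(X)-X$ tends to zero in probability, and so $P(\lambda,a)\to1-\alpha$.

**Lemma 2.1.** *For $\lambda>c$, we have $\theta\in C_a$ if and only if*

$$S<c^2+a\qquad\text{and}\qquad(|X|^2-a)(c^2+a-S)\ge am. \tag{2.1}$$

**Proof.** Since $\lambda>c$, coverage requires $|X|^2>a$. In that case $\delta_a(X)-\theta=Z-aX/|X|^2$. Using $2X'Z=|X|^2+S-\lambda^2$, we find

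$$|X|^2\{|\delta_a(X)-\theta|^2-c^2\}=am-(|X|^2-a)(c^2+a-S).$$

If the product is at least $am>0$, its two factors have the same sign. This gives (2.1). □

Let $T$ be the first coordinate of a uniform point on the unit sphere in $\mathbb R^p$. Its density $g(t)$ is proportional to $(1-t^2)^{(p-3)/2}$ on $(-1,1)$, and $ET^2=1/p$. Let $\tilde T$ be the same variable in dimension $p+2$. Integration by parts gives, for smooth $F$,

$$E\{TF(T)\}=p^{-1}EF'(\tilde T). \tag{2.2}$$

Put $N(t)=\lambda^2+c^2+2\lambda ct$. For $n>0$, let $v=v(n)$ be the positive root of $v(m+v)=n$, and define

$$M=m+2v,\qquad Q(n)=\frac{v^{-\nu}e^{v/2}}{M},\qquad R(n)=\frac{Q(n)}{v}.$$

These functions also depend on $m$. Since $dv/dn=1/M$,

$$\frac{Q'(n)}{Q(n)}=\frac1M\Big(\frac12-\frac\nu v-\frac2M\Big). \tag{2.3}$$

**Theorem 2.1.** *Let $f$ be the $\chi^2_p$ density and $K=2cf(c^2)a^{p-1}e^{-a/2}$. For $p\ge3$, $\lambda>c$ and $a>0$,*

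$$\frac{\partial P}{\partial\lambda}=K\,E\{T\,Q(aN(T))\},\qquad \frac{\partial P}{\partial a}=-K\,E\{(c+\lambda T)\,R(aN(T))\}. \tag{2.4}$$

**Proof.** Set $v=c^2+a-S$. Because $|X|^2=\lambda^2+S+2\lambda Z_1$, the event (2.1) says that $v>0$ and $Z_1\ge\zeta$, where

$$2\lambda\zeta=v+am/v-\lambda^2-c^2 .$$

The variable $Z_1/\sqrt S$ is independent of $S$ and distributed as $T$. Hence, with $\bar G(x)=P(T\ge x)$,

$$P(\lambda,a)=\int_0^{c^2+a}f(S)\,\bar G(\zeta/\sqrt S)\,dS. \tag{2.5}$$

Define $t$ by $v(m+v)=aN(t)$. Direct calculation, with the derivatives taken at fixed $S$, gives

$$S-\zeta^2=\Big(\frac{ac}v\Big)^2(1-t^2),\qquad \frac{\partial\zeta}{\partial\lambda}=-\frac{act}{\lambda v},\qquad \frac{\partial\zeta}{\partial a}=\frac{ac(c+\lambda t)}{\lambda v^2}. \tag{2.6}$$

In the first identity, each side multiplied by $4\lambda^2$ equals $2a(\lambda^2+c^2)(m+v)/v-(m+v)^2-a^2m^2/v^2$.

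We may differentiate (2.5) under the integral sign. Indeed, the integrand vanishes near $v=0$, locally uniformly in $(\lambda,a)$. Elsewhere the partial derivatives of $\zeta$ are locally bounded, and $f(S)/\sqrt S$ is integrable. Finally, $\bar G$ is Lipschitz, and it is differentiable at $\zeta/\sqrt S$ for all but at most two values of $S$.

By (2.6), the values of $S$ with $\zeta^2<S$ correspond bijectively to $t\in(-1,1)$, and $|dS|=2a\lambda c\,dt/M$. Therefore

$$f(S)S^{-1/2}g(\zeta/\sqrt S)\,|dS|=\frac{K\lambda}{ac}\,v\,Q(aN(t))\,g(t)\,dt .$$

Multiplying by $-\partial\zeta/\partial\lambda$ or $-\partial\zeta/\partial a$ and integrating yields (2.4). □

**Corollary 2.1.** *If $C_{a'}$ dominates $C^0$, then so does $C_a$ for every $0<a<a'$.*

**Proof.** With $y=m/M\in(0,1)$, equation (2.3) gives

$$\frac{nR'(n)}{R(n)}=\frac{M(1-y^2)}8-\frac{(p-1)(1+y)}2-\frac{1-y^2}2. \tag{2.7}$$

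The right side increases in $M$ and, since $p\ge3$, decreases in $y$. It is therefore strictly increasing in $n$. Thus $R(a''N(t))/R(aN(t))$ is strictly increasing in $t$ whenever $a''>a$.

We now use the usual sign-change argument (Karlin, 1968). Compare this ratio with its value at $t=-c/\lambda$, where $c+\lambda t$ changes sign. By (2.4), if $\partial P/\partial a\le0$ at some $a$, then $\partial P/\partial a<0$ at every $a''>a$. Hence $P(\lambda,\cdot)$ is unimodal, and $P(\lambda,a)\ge\min\{P(\lambda,0+),P(\lambda,a')\}=1-\alpha$. □

**Remark.** At $n=aN(t)$, expression (2.7) tends to $a/2-(p-1)$ as $\lambda\to\infty$. By (2.2) and (2.4), it follows that $\partial P/\partial a<0$ for large $\lambda$ whenever $a>p-2$. So monotonicity in $a$ cannot establish dominance beyond $p-2$.

We next bound the first derivative in (2.4). Let $w\in(0,1)$ be the unique solution of $m=4(\nu+w)(1-w)/w$, which is a decreasing function of $m$. Define

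$$v_*=2(\nu+w),\quad n_*=v_*(m+v_*),\quad Q_*=Q(n_*),\quad b=(1-w/2)^2(\nu+w^2). \tag{2.8}$$

Lemma 1 of the Appendix shows that $n_*$ minimizes $Q$. We also put

$$\psi(x)=x-1-\log x,\qquad \varepsilon=\frac1{p-1},\qquad h=\frac{2(p-1)c^2}p,\qquad \rho=\frac{a(m+h)}{n_*}.$$

**Lemma 2.2.** *Regard $P$ as a function of $m$, with $a$ and $c$ fixed. Then*

$$\frac{\partial P}{\partial m}<\frac{acK}{p}\cdot\frac{Q_*\,b\,(\rho-1)}{n_*}\,\Gamma, \tag{2.9}$$

*where*

$$\Gamma=\begin{cases}\exp\{b(1-\rho)^2/2\},&\rho\le1,\\[2pt] p\rho^{-1}E\big[T^2\exp\{b\psi(\rho(1+\varepsilon)(1+|T|))\}\big],&\rho>1.\end{cases} \tag{2.10}$$

*In particular, $\partial P/\partial m<0$ wherever $\rho\le1$.*

**Proof.** Write $aN(t)/n_*=\rho_0(1+rt)$, where $\rho_0=a(m+2c^2)/n_*$ and $r=2\lambda c/(\lambda^2+c^2)<1$. Note that $\rho<\rho_0\le\rho(1+\varepsilon)$. Let $J(t)=\exp\{b\psi(\rho_0(1+rt))\}$. By Lemma 1(a), $Q(aN(t))/J(t)$ is nonincreasing, so

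$$E\{TQ(aN(T))\}\le\frac{Q(aN(0))}{J(0)}\,E\{TJ(T)\}. \tag{2.11}$$

Set

$$\Omega(t)=\log\{J(t)/J(-t)\}=2b\{\rho_0rt-\operatorname{artanh}(rt)\},\qquad \eta=b\rho_0r(1-1/\rho).$$

By (2.2) and Lemma 2 of the Appendix,

$$\int_0^1t\,\Omega(t)g(t)\,dt=E\{T\log J(T)\}=\frac{b\rho_0r}p\Big\{1-E\frac{n_*}{aN(\tilde T)}\Big\}<\frac\eta p. \tag{2.12}$$

Suppose first that $\rho_0\ge1$, so that $J$ increases on $[0,1]$. The function $\Omega(t)-2\eta t$ is concave on $[0,1]$ and vanishes at $0$. Hence, for some $t_0\in[0,1]$, it is nonnegative before $t_0$ and nonpositive after $t_0$. By (2.12),

$$\int_0^1tJ(t)\{\Omega(t)-2\eta t\}g(t)\,dt\le J(t_0)\int_0^1t\{\Omega(t)-2\eta t\}g(t)\,dt<0 .$$

Since $J(t)-J(-t)=J(t)(1-e^{-\Omega(t)})\le J(t)\Omega(t)$, we obtain

$$E\{TJ(T)\}<\eta\,E\{T^2J(|T|)\}. \tag{2.13}$$

When $\rho\le1$ we have $\eta\le0$, and (2.13) implies

$$E\{TJ(T)\}<\eta J(0)/p. \tag{2.14}$$

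Inequality (2.14) also holds if $\rho_0<1$. In that case $\Omega\le0$ on $[0,1]$, and the log-convexity of $J$ gives

$$J(t)-J(-t)=2\{J(t)J(-t)\}^{1/2}\sinh\{\Omega(t)/2\}\le J(0)\Omega(t),$$

to which we apply (2.12).

If $\rho>1$, the ratio in (2.11) is at most $Q_*$ by Lemma 1(a). Also $\psi$ increases on $[1,\infty)$. Hence (2.13) yields

$$E\{TQ(aN(T))\}<Q_*\eta\rho\,\Gamma/p. \tag{2.15}$$

If $\rho\le1$, put $\rho_1=\min(\rho_0,1)$. Lemma 1(a) gives $Q(aN(0))\ge Q_*e^{b\psi(\rho_1)}$. Since $\psi$ is convex, and $b\varepsilon\le1$ by Lemma 1(c),

$$b\{\psi(\rho)-\psi(\rho_1)\}\le b(\rho_1-\rho)(1/\rho-1)\le1-\rho\le-\log\rho .$$

Together with $\psi(\rho)\ge(1-\rho)^2/2$, this shows that $Q(aN(0))\ge Q_*\rho\,\Gamma$. Since $\eta\le0$, (2.15) follows in this case from (2.11) and (2.14).

Finally, $\eta\rho=2a\lambda c\,b(\rho-1)/n_*$ and $dm=2\lambda\,d\lambda$, so (2.4) and (2.15) give (2.9). □

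**3. The range of minimax confidence sets.** Let $a^*=a^*(p,c)$ be the supremum of the dominating constants. The next two theorems show that $0<a^*<\infty$. By Corollary 2.1 and the continuity of $P(\lambda,\cdot)$, the set $C_a$ then dominates $C^0$ if and only if $0<a\le a^*$.

**Theorem 3.1.** *Let $p\ge3$ and $c>0$. Put $D=(1-1/p)c^2+p-2$ and*

$$a_1=\min\Big\{2(p-2),\ \frac{4(p-1)(p-2)}D\Big\},$$

$$a_2=\min\Big\{2(p-2)-\frac1{4(p-2)},\ \frac{4(p-1)(p-2)+7/4}D\Big\}.$$

*If $0<a\le\max(a_1,a_2)$, then $C_a$ dominates $C^0$, and its coverage probability is strictly greater than $1-\alpha$ for all $|\theta|>c$.*

**Remark.** We have $a_1=2(p-2)$ exactly when $c^2\le p^2/(p-1)$. Since $pD/(p-1)<c^2+p-1$, the lower bound in (1.3) also follows. The constant $a_2$ is a refinement that matters for small $p$. Table 1 compares the bound with $a_0$.

**Table 1.** *Values of $\max(a_1,a_2)$, rounded down. In parentheses are the values of $a_0$ from Hwang and Casella (1982, Table 3).*

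| $p$ | $\alpha=.10$ | $\alpha=.05$ | $\alpha=.01$ | $2(p-2)$ |
|---|---|---|---|---|
| 3 | 1.75 | 1.57 | 1.13 | 2 |
| 4 | 3.28 (0.54) | 2.82 (0.50) | 2.15 | 4 |
| 5 | 4.78 (1.28) | 4.19 (1.21) | 3.30 | 6 |
| 7 | 7.95 (2.86) | 7.13 (2.75) | 5.84 | 10 |
| 10 | 12.94 (5.32) | 11.83 (5.17) | 10.03 | 16 |
| 15 | 21.57 (9.50) | 20.08 (9.29) | 17.56 | 26 |
| 25 | 39.45 (17.94) | 37.36 (17.67) | 33.71 | 46 |

**Proof.** We first find $d\in[0,2\nu]$ such that

$$a(m+h)-n_*\le d(2\nu-m)\qquad\text{for all }m>0. \tag{3.1}$$

Note that $2D=h+2\nu$. If $a\le a_1$, take $d=2\nu-a$. The inequality $aD\le4\nu(p-1)$ is equivalent to $ah-4\nu p\le2\nu d$, so (3.1) follows from the first bound in Lemma 1(b). If $a\le a_2$, take $d=2\nu-1/(4\nu)-a$. Then $ah-4(p-1)^2\le2\nu d$, and (3.1) follows from the second bound.

Define

$$\tau=\frac{m-2\nu}{m+4\nu},\qquad \gamma(m)=\frac{(m+4\nu)\sqrt b}{n_*},\qquad V(m)=\gamma(m)^2(m+4\nu)Q_* .$$

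As $m$ runs over $(0,\infty)$, the variable $\tau$ increases from $-1/2$ to $1$, with $dm/d\tau=(m+4\nu)^2/(6\nu)$. By Lemma 1(d), both $\gamma$ and $V$ are increasing. Inequality (3.1) becomes

$$\sqrt b\,(\rho-1)\le-d\gamma(m)\tau, \tag{3.2}$$

and Lemma 2.2 gives

$$\frac{\partial P}{\partial\tau}<-A\,\tau\,V(m)\,\Gamma,\qquad A=\frac{acKd}{6\nu p}. \tag{3.3}$$

Let $\Lambda=d\gamma(2\nu)$ and $B=AV(2\nu)\ge0$.

For $\tau\ge0$, (3.2) shows that $\sqrt b\,(1-\rho)\ge\Lambda\tau\ge0$. Hence

$$\frac{\partial P}{\partial\tau}<-B\,\tau\,e^{\Lambda^2\tau^2/2},\qquad 0\le\tau<1. \tag{3.4}$$

For negative $\tau$ we claim that

$$\frac{\partial P}{\partial\tau}<\tfrac72\,B\,|\tau|\,e^{\Lambda^2/4},\qquad -\tfrac12<\tau<0. \tag{3.5}$$

If $\rho\le1$, this is immediate from Lemma 2.2, so suppose that $\rho>1$. By (3.2), $\sqrt b\,(\rho-1)\le\Lambda|\tau|$. Also (3.1), together with $d\le2\nu$ and $n_*\ge2\nu(m+2\nu)$, gives $\rho\le4\nu/(m+2\nu)$. By Lemma 1(c), therefore,

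$$b\varepsilon\le\Big(\frac{m+2\nu}{m+4\nu}\Big)^2=\frac{(2+\tau)^2}9,\qquad b\varepsilon\rho\le\frac{4\nu(m+2\nu)}{(m+4\nu)^2}\le\frac12 .$$

Lemma 3 of the Appendix now gives $\Gamma\le\frac72e^{\Lambda^2/4}$. Since $V(m)\le V(2\nu)$, (3.5) follows from (3.3).

As $\tau\to1$ we have $P\to1-\alpha$. Thus (3.4) shows that $P>1-\alpha$ for $\tau\ge0$. By Jensen's inequality,

$$\int_0^1\tau e^{\Lambda^2\tau^2/2}\,d\tau=\frac12\int_0^1e^{\Lambda^2x/2}\,dx\ge\frac12e^{\Lambda^2/4}.$$

Since $\int_{-1/2}^0|\tau|\,d\tau=1/8$, integrating (3.4) and (3.5) shows that at every $\tau<0$,

$$P-(1-\alpha)>B\,e^{\Lambda^2/4}\Big(\frac12-\frac7{16}\Big)\ge0 .\qquad\square$$

We turn to upper bounds. In the next theorem, the bound $2(p-2)$ is known and the bound $q$ is elementary; both are included for completeness. Part (b) supplies a proof of the failure at $a=2(p-2)$ that Hwang and Casella (1982) observed numerically.

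**Theorem 3.2.** *Let $p\ge3$ and $c>0$, and define $q$ by $P\{\chi^2_p(c^2)\le q\}=\alpha$. Then:*

(a) $a^*\le\min\{2(p-2),q\}$;

(b) $a^*<2(p-2)$ *if* $c^2>p+2$;

(c) $a^*=2(p-2)$ *if* $c^2\le p^2/(p-1)$.

**Proof.** For $\lambda>c$, coverage requires $|X|^2>a$. Letting $\lambda\downarrow c$ shows that $a^*\le q$.

By (2.2) and (2.4), $\partial P/\partial\lambda$ has the sign of $EQ'(aN(\tilde T))$. If this is positive for all large $\lambda$, then $P$ approaches $1-\alpha$ from below and dominance fails. At $n=aN(t)$, the difference $u=v-a$ satisfies $u(m+a+v)=2a\lambda ct+a(2c^2-a)$. So, uniformly in $|t|\le1$,

$$u=\frac{2act}\lambda+\frac{a(2c^2-a)}{\lambda^2}+O(\lambda^{-3}).$$

If $a>2\nu$, then (2.3) shows that $Q'(aN(t))>0$ for all $|t|\le 1$ when $\lambda$ is large. This proves (a).

If $a=2\nu$, then $v^{-\nu}e^{v/2}$ is stationary at $v=a$. Hence $Q/M=a^{-\nu}e^{a/2}\lambda^{-4}\{1+O(\lambda^{-2})\}$, while

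$$\frac12-\frac\nu v-\frac2M=\frac u{2a}-\frac{u^2}{2a^2}-\frac2{\lambda^2}+O(\lambda^{-3})=\frac{ct}\lambda+\frac{c^2-p-2c^2t^2}{\lambda^2}+O(\lambda^{-3}).$$

Using $E\tilde T=0$ and $E\tilde T^2=1/(p+2)$, we obtain

$$EQ'(aN(\tilde T))=a^{-\nu}e^{a/2}\lambda^{-6}\Big\{p\Big(\frac{c^2}{p+2}-1\Big)+O(\lambda^{-1})\Big\}.$$

This proves (b). Part (c) follows from (a) and Theorem 3.1. □

The median of $\chi^2_p$ is less than $p$, so part (c) determines $a^*$ in every dimension $p\ge3$ when $\alpha\ge1/2$. For all other levels we have the following result.

**Theorem 3.3.** *Fix $0<\alpha<1/2$ and let $z=\Phi^{-1}(1-\alpha)$. As $p\to\infty$,*

$$0\le q-a^*=O(e^{-p/32}),\qquad a^*=2p-(\sqrt6-\sqrt2)\,z\sqrt p+o(\sqrt p).$$

**Remark.** At a fixed level above $1/2$, the explicit bound is $a_1=2p-\sqrt2\,z\sqrt p+o(\sqrt p)$. Thus Theorem 3.1 has the correct leading term, and its second term has the correct order.

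**Proof.** Let $\pi_p=P(\chi^2_p>7p/5)$. Chernoff's bound gives $\pi_p\le\exp\{-(0.4-\log1.4)p/2\}$, so $\sqrt p\,\pi_p=O(e^{-p/32})$. For large $p$, define $a=a(p)$ by

$$P\{\chi^2_p(c^2)\le a\}=\alpha-\pi_p .$$

Put $k=\sqrt2\,z$ and $s=(\sqrt3-1)k$. The distribution $\chi^2_p(c^2)$ has mean $p+c^2$ and variance $2p+4c^2$. By the central limit theorem,

$$c^2=p+k\sqrt p+o(\sqrt p),\qquad a=2p-s\sqrt p+o(\sqrt p), \tag{3.6}$$

and $q$ has the same expansion as $a$.

Represent $\chi^2_p(c^2)$ as $(Z_1+c)^2+W$, with $W\sim\chi^2_{p-1}$ independent of $Z_1$. If $x\in[a,q]$ and $|W-p|\le\sqrt p$, then $\sqrt{x-W}-c=O(1)$. Conditioning on $W$ therefore shows that the density of $\chi^2_p(c^2)$ on $[a,q]$ is at least a constant multiple of $p^{-1/2}$. Hence $q-a=O(\sqrt p\,\pi_p)$. By Theorem 3.2(a), it remains to prove that $C_a$ dominates $C^0$ for all large $p$.

Suppose not. Along a subsequence there are then $\lambda_p>c$ with $P(\lambda_p,a)<1-\alpha$ and $\lambda_p^2/p\to\ell\in[1,\infty]$. We obtain a contradiction in each of three cases.

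*Case 1: $\ell=\infty$.* By Lemma 1(b), $\rho\le1$ whenever $(2\nu-a)m\ge ah-4\nu p$. By (3.6), $2\nu-a\sim s\sqrt p$ and $ah-4\nu p=O(p^{3/2})$. So $\rho\le1$ as soon as $m/p$ exceeds a fixed constant. By Lemma 2.2, $P$ decreases to $1-\alpha$ on that range, and hence $P(\lambda_p,a)>1-\alpha$ for large $p$.

*Case 2: $1<\ell<\infty$.* Let $u=1/(1+\ell)\in(0,1/2)$. Then $a/|X|^2\to2u<1$ in probability. With probability tending to one, therefore,

$$|\delta_a(X)-\theta|^2-c^2=S-c^2+\frac a{|X|^2}(a-2S-2\lambda_pZ_1).$$

The pair $((S-p)/\sqrt{2p},\,Z_1)$ converges to a pair of independent standard normal variables. After division by $\sqrt p$, the right side is thus asymptotically normal, with mean $-(k+2us)$ and variance $2(1-4u)^2+16u^2\ell=2(1+8u^2)$. Consequently

$$P(\lambda_p,a)\to\Phi\Big(z\,\frac{1+2(\sqrt3-1)u}{\sqrt{1+8u^2}}\Big).$$

The numerator of the fraction is the chord of the strictly convex denominator over $[0,1/2]$. So the limit exceeds $\Phi(z)=1-\alpha$.

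*Case 3: $\ell=1$.* Let $\tilde P(\lambda)=P_\theta(\theta\in C_a,\ S\le7p/5)$. For large $p$ we have $c^2+a>7p/5$, so Lemma 2.1 gives

$$\tilde P(c+)\ge P\{\chi^2_p(c^2)>a\}-\pi_p=1-\alpha .$$

Since $P\ge\tilde P$, it suffices to show that $\tilde P'>0$ on $(c,\lambda_p]$ for large $p$. For this, consider an arbitrary sequence of points $\lambda\in(c,\lambda_p]$. Along it, $m=o(p)$.

Put $L(t)=\log Q(aN(t))$. Truncating (2.5) at $7p/5$, the proof of Theorem 2.1 gives

$$\tilde P'(\lambda)=K\int_{t_p}^1t\,e^{L(t)}g(t)\,dt, \tag{3.7}$$

where $t_p$ corresponds to $v=c^2+a-7p/5$. Uniformly on $[-3/8,1]$ we have $v\sim2p\sqrt{1+t}$ and $M\sim2v$. In particular, $t_p\to-9/25>-3/8$. From (2.3),

$$L'(t)=\frac{2a\lambda c}M\Big(\frac12-\frac\nu v-\frac2M\Big).$$

A second differentiation shows that, uniformly on $[-3/8,1]$,

$$\frac{L''(t)}p\to\frac1{2(1+t)^2}-\frac1{4(1+t)^{3/2}} .$$

The limit equals $1/4$ at $t=0$, and is less than $4/5$ throughout the interval. At $t=0$,

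$$(v-2\nu)(m+v+2\nu)=2ac^2-4\nu^2-(2\nu-a)m\sim(4k-2s)p^{3/2}.$$

Hence $L'(0)/\sqrt p\to\mu=(2k-s)/8>0$.

Now substitute $t=x/\sqrt p$ in (3.7) and divide by $Kg(0)e^{L(0)}/p$. For large $p$, the resulting integrand is bounded in absolute value by $|x|\exp\{(\mu+1)|x|-x^2/20\}$. By dominated convergence, the integral tends to

$$\int_{-\infty}^\infty x\exp(\mu x-3x^2/8)\,dx>0 .$$

The sequence was arbitrary, so $\tilde P'>0$ on $(c,\lambda_p]$ for all large $p$. □

**4. Comments and generalizations.** Theorems 3.2 and 3.3 exhibit two different limits on shrinkage. At low confidence levels the limit is set by very large $|\theta|$, as in point estimation. At a fixed level above $1/2$ and in high dimension, it is set by $|\theta|$ just above $c$, where the sphere misses $\theta$ whenever its center is shrunk all the way to the origin.

The customary constant $a=p-2$ satisfies $a\le a_1$ whenever $c^2\le3p+1$. For $p=3,4,5$, the bound $a_2$ extends this to $c^2\le13.1$, $14.5$ and $16.9$. These ranges contain every confidence level up to 99.4%. This can be read from the $\chi^2$ distribution for $p\le11$, and follows from $P(\chi^2_p>3p)\le(3e^{-2})^{p/2}$ for $p\ge12$.

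As in Hwang and Casella (1982), a linear transformation carries the results over to any known nonsingular covariance matrix and any fixed shrinkage target. Theorem 3.1 also applies to shrinkage toward a linear subspace, a construction studied by Casella and Hwang (1987). Suppose the subspace has codimension $p'\ge3$, and condition on the component of $Z$ lying in it. This leaves a problem in dimension $p'$ with radius at most $c$. Since $a_1$ and $a_2$ are nonincreasing in $c$, dominance holds with the bound computed from $(p',c)$.

Some questions remain open. We have not decided whether $a^*=2(p-2)$ for $p^2/(p-1)<c^2\le p+2$. For larger $c$ and a given $p$, we have bounds on $a^*$ but not its exact value. Finally, Theorem 3.1 is not designed for the limit $c\to\infty$ with $p$ fixed. There $a_1$ and $a_2$ are of order $c^{-2}$, and for $p\ge4$ the constant in (1.2), of order $c^{-2}\log^2c$, is eventually larger. This can happen only when $c^2>3p+1$.

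## APPENDIX

We use the notation of Section 2, with $p\ge3$ and $m>0$.

**Lemma 1.** *The quantities in* (2.8) *have the following properties.*

(a) *$Q(n)\ge Q_*$ for all $n>0$, and $Q(n)\exp\{-b\psi(n/n_*)\}$ is nonincreasing in $n$.*

(b) *$n_*\ge2\nu m+4\nu p$ and $n_*\ge\{2\nu-1/(4\nu)\}m+4(p-1)^2$.*

(c) *$b\varepsilon\le\{(m+2\nu)/(m+4\nu)\}^2$.*

(d) *$(m+4\nu)\sqrt b/n_*$ and $(m+4\nu)Q_*$ are increasing in $m$.*

**Proof.** Put $M_*=m+2v_*$. The definition of $w$ gives

$$M_*=\frac{4(\nu+w)}w,\qquad \frac m{M_*}=1-w,\qquad \frac{m+v_*}{M_*}=1-\frac w2,\qquad \frac{m+4\nu}{M_*}=1-\frac{w^2}{\nu+w}. \tag{A.1}$$

(a) Let $y=m/M$, $y_*=1-w$ and $\kappa=4/M_*=w/(\nu+w)$. Since $v_*-2\nu=4v_*/M_*$, we have

$$v-2\nu-4v/M=(v-v_*)(1-\kappa y).$$

Also $n-n_*=(v-v_*)(M+M_*)/2$. So (2.3) becomes

$$\frac{nQ'(n)}{Q(n)}=\beta(n)(n-n_*),\qquad \beta(n)=\frac{H(y)}{2(M+M_*)},\qquad H(y)=(1+y)(1-\kappa y)>0 .$$

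Thus $n_*$ minimizes $Q$, and (A.1) gives $\beta(n_*)=b/n_*$. Next,

$$H(y)-H(y_*)=(y-y_*)\{1-\kappa(1+y+y_*)\},$$

and the factor in braces is at least

$$1-\kappa(3-w)=\frac{\nu-1+(1-w)^2}{\nu+w}\ge0 .$$

As $n$ increases, $M$ increases and $y$ decreases. Hence $\beta(n)\le\beta(n_*)$ for $n>n_*$, and the reverse inequality holds for $n<n_*$. In both cases $Q'/Q\le b(1/n_*-1/n)$, which is the derivative of $b\psi(n/n_*)$.

(b) From $wm=4(\nu+w)(1-w)$ we obtain $n_*=2\nu m+4(p-1)^2-4(1-w)^2$. By (A.1),

$$(1-w)^2\le m^2/(m+4\nu)^2\le\min\{1,\,m/(16\nu)\},$$

and both bounds follow.

(c) We have $\nu+w^2\le p-1$. Since $v_*\ge2\nu$, we also have $1-w/2=(m+v_*)/(m+2v_*)\le(m+2\nu)/(m+4\nu)$.

(d) By (A.1), the two functions are constant multiples of

$$\frac{\sqrt{\nu+w^2}}{\nu+w}\Big(1-\frac{w^2}{\nu+w}\Big)\qquad\text{and}\qquad\frac{e^w}{(\nu+w)^\nu}\Big(1-\frac{w^2}{\nu+w}\Big).$$

The first is a product of two positive decreasing functions of $w\in(0,1)$. The logarithmic derivative of the second is

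$$\frac w{\nu+w}\Big(1-\frac{2\nu+w}{\nu+w-w^2}\Big)<0 .$$

Since $w$ decreases in $m$, both functions increase in $m$. □

**Lemma 2.** $E\{1/N(\tilde T)\}>1/(m+h)$.

**Proof.** Let $I_j=E\{N(\tilde T)^{-j}\}$ and $N_0=\lambda^2+c^2$. Integration by parts gives $(p+1)E\{\tilde TF(\tilde T)\}=E\{(1-\tilde T^2)F'(\tilde T)\}$. Take $F=1/N$, and use $2\lambda ct=N-N_0$ and $4\lambda^2c^2(1-t^2)=2N_0N-N^2-m^2$. The result is

$$p=(p-1)N_0I_1+m^2I_2. \tag{A.2}$$

Now regard $\theta$ as a point of $\mathbb R^{p+2}$, let $U$ be uniform on the unit sphere there, and put $Y=\theta+cU$. Then $|Y|^2$ is distributed as $N(\tilde T)$, and $|Y|^2-m=2c\,U'Y$. So $I_1-mI_2$ is a positive multiple of the outward flux of the field $y/|y|^4$ through the sphere $|y-\theta|=c$. The enclosed ball does not contain the origin, and the divergence of the field is $(p-2)|y|^{-4}>0$. Hence $mI_2<I_1$, and (A.2) gives

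$$p<\{(p-1)N_0+m\}I_1=p(m+h)I_1 .\qquad\square$$

**Lemma 3.** *Suppose that $\rho>1$, $\Lambda\ge0$, $-1/2\le\tau\le0$, and*

$$\sqrt b\,(\rho-1)\le\Lambda|\tau|,\qquad b\varepsilon\le(2+\tau)^2/9,\qquad b\varepsilon\rho\le1/2 .$$

*Then the quantity in* (2.10) *satisfies $\Gamma\le\frac72e^{\Lambda^2/4}$.*

**Proof.** Let $0\le t\le1$ and $x=\rho(1+t)$. We have

$$\psi((1+\varepsilon)x)\le\psi(x)+\varepsilon(x-1)+\varepsilon^2/2,$$

$$\psi(x)=\psi(\rho)+\psi(1+t)+(\rho-1)t\le(\rho-1+t)^2/2 .$$

By the Cauchy–Schwarz inequality,

$$b(\rho-1+t)^2\le(\Lambda|\tau|+\sqrt b\,t)^2\le(2\tau^2+2b\varepsilon)\,\frac{\Lambda^2+(p-1)t^2}2 .$$

The convex function $2\tau^2+2(2+\tau)^2/9$ equals $1$ at $\tau=-1/2$ and $8/9$ at $\tau=0$. So $2\tau^2+2b\varepsilon\le1$. Moreover,

$$b\varepsilon(x-1)=b\varepsilon\rho\,(1-1/\rho+t)\le\log\rho+t/2,\qquad b\varepsilon^2/2\le1/8 .$$

Combining these bounds with $t/2\le3t^2/4+1/12$ gives

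$$b\psi((1+\varepsilon)x)\le\log\rho+\frac{\Lambda^2}4+\frac{(p+2)t^2}4+\frac5{24}.$$

Finally, $pET^{2j+2}=(3/2)_j/(p/2+1)_j$, where $(x)_j$ is the rising factorial. Therefore

$$pE\{T^2e^{(p+2)T^2/4}\}\le\sum_{j\ge0}\frac{(3/2)_j}{2^j\,j!}=2^{3/2}.$$

Since $2^{3/2}e^{5/24}<7/2$, the lemma follows. □

## REFERENCES

Ahmed, S. E., Saleh, A. K. Md. E., Volodin, A. I. and Volodin, I. N. (2007). Asymptotic expansion of the coverage probability of James–Stein estimators. *Theory Probab. Appl.* **51** 683–695.

Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. *Ann. Math. Statist.* **37** 1087–1136.

Brown, L. D. and Hwang, J. T. (1989). Universal domination and stochastic domination: U-admissibility and U-inadmissibility of the least squares estimator. *Ann. Statist.* **17** 252–267.

Casella, G. and Hwang, J. T. (1983). Empirical Bayes confidence sets for the mean of a multivariate normal distribution. *J. Amer. Statist. Assoc.* **78** 688–698.

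Casella, G. and Hwang, J. T. (1987). Employing vague prior information in the construction of confidence sets. *J. Multivariate Anal.* **21** 79–104.

Casella, G. and Hwang, J. T. G. (2012). Shrinkage confidence procedures. *Statist. Sci.* **27** 51–60.

Hwang, J. T. and Casella, G. (1982). Minimax confidence sets for the mean of a multivariate normal distribution. *Ann. Statist.* **10** 868–881.

Hwang, J. T. and Casella, G. (1984). Improved set estimators for a multivariate normal mean. *Statist. Decisions*, Suppl. **1** 3–16.

Hwang, J. T. and Chen, J. (1986). Improved confidence sets for the coefficients of a linear model with spherically symmetric errors. *Ann. Statist.* **14** 444–460.

Joshi, V. M. (1967). Inadmissibility of the usual confidence sets for the mean of a multivariate normal population. *Ann. Math. Statist.* **38** 1868–1875.

Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford Univ. Press.

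Samworth, R. (2005). Small confidence sets for the mean of a spherically symmetric distribution. *J. Roy. Statist. Soc. Ser. B* **67** 343–361.

Shinozaki, N. (1989). Improved confidence sets for the mean of a multivariate normal distribution. *Ann. Inst. Statist. Math.* **41** 331–346.

Stein, C. (1962). Confidence sets for the mean of a multivariate normal distribution. *J. Roy. Statist. Soc. Ser. B* **24** 265–296.

Tseng, Y.-L. and Brown, L. D. (1997). Good exact confidence sets for a multivariate normal mean. *Ann. Statist.* **25** 2228–2258.
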